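# On the Sharp Dependence on the Domain for Controlled Reflected McKean–Vlasov Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set that confines a reflected system is one of the data of its control problem. We study the dependence on this set for McKean–Vlasov equations reflected in convex bodies of $\mathbb R^d$, $d\ge2$, with no smoothness of the boundary. For two bodies at Hausdorff distance $\delta$, the classical bound on the distance between the states has order $\delta^{1/2}$, which is optimal without noise. For bounded Lipschitz coefficients and nondegenerate isotropic noise, we prove the bound $C\delta^{3/4}$ in every $L^p$, $p<\infty$, uniformly in the control. The exponent $3/4$ is optimal, already for reflected Brownian motion. For standard Brownian noise, bounded data that are Lipschitz in the law for total variation, and a Lipschitz boundary cost, we also prove that the optimal relaxed value is Lipschitz in the domain up to logarithms. This last statement fails for anisotropic noise.

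**AMS Subject Classification:** 60H10, 60J55, 93E20, 52A27.

## 1. Introduction

This paper concerns a controlled reflected McKean–Vlasov equation in a convex body $D\subset\mathbb R^d$:
$$
\begin{cases}
X_t=x+\displaystyle\int_0^t b(s,X_s,\mu_s,u_s)\,ds+\int_0^t\sigma(s,X_s,\mu_s)\,dB_s+K_t,\qquad t\in[0,T],\\[6pt]
X_t\in D,\qquad K_t=\displaystyle\int_0^t\nu_s\,dL_s,\qquad \int_0^T\mathbf 1_{\{X_s\notin\partial D\}}\,dL_s=0.
\end{cases}\tag{1.1}
$$
Here $\mu_s$ is the law of $X_s$, $B$ is a $d$-dimensional Brownian motion, $L$ is the total variation of $K$, and $\nu_s$ is an inward unit normal at $X_s$. The control takes values in a compact metric space $A$. Its cost is
$$
J=\mathbb E\Big[\int_0^Tf(s,X_s,\mu_s,u_s)\,ds+\int_0^Tc(s,X_s,\mu_s)\,dL_s+g(X_T,\mu_T)\Big].\tag{1.2}
$$
We ask how much the state and the optimal cost change when $D$ is replaced by a nearby body, for instance by a polytope.

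Reflected equations in convex sets were solved by Tanaka [20], and their McKean–Vlasov version goes back to Sznitman [19]. Optimal relaxed controls are classically obtained by compactification [8, 13]. Laayoun and Missaoui [12] applied this method to (1.1)–(1.2) on the half-line, without any ellipticity assumption. Lu and Wang [14] added jumps.

On the half-line, a change of domain is a translation, and the state depends on it in a Lipschitz way. In higher dimension, a displacement of the boundary by $\delta$ can tilt the normals by $\sqrt\delta$ along most of the boundary. For two bodies at Hausdorff distance $\delta$, convexity gives
$$\langle X-X',dK-dK'\rangle\le\delta\,(dL+dL'),$$
and hence an error of order $\delta^{1/2}$. This argument is due to Moreau [15] in the deterministic case, and it is the closest earlier result.

The same square root appears in Tanaka's estimate for perturbations of the driving path, and in the penalization rates of Słomiński [18]. In a polyhedron the dependence on the driving path is Lipschitz [7], with a constant that depends on the polyhedron. Burdzy and Chen [3] proved weak convergence of reflected Brownian motions in increasing domains. Quantitative domain perturbation estimates are known for Neumann eigenvalues [4] and for elliptic problems [17]. We know of no earlier pathwise estimate in the Hausdorff distance, for general convex bodies, with an exponent above $1/2$.

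We show that the noise, which [12] does not need for existence, changes the exponents. Under the assumptions of Section 2, they are as follows.

| | no noise | standard Brownian noise |
|---|---|---|
| state, under a given control | $1/2$ | $3/4$ |
| optimal value | at most $1/2$ | $1$, up to logarithms |

The upper bound for the state also allows a nondegenerate scalar coefficient $\sigma(t,x,\mu)$.

The exponent $3/4$ has a simple explanation. A polygon at distance $\delta$ from a disc has sides of length about $\delta^{1/2}$. The process makes about $\delta^{-1/2}$ visits to these sides. Each visit produces a tangential error of size $\delta$ with a random sign, so the total is $\delta\cdot\delta^{-1/4}$.

The proof writes the accumulated tilt of the normals as a martingale plus a small corrector, in the spirit of Kipnis and Varadhan [11]. The corrector is removed by the telescoping argument of numerical analysis known as Lady Windermere's fan. This step uses the fact that reflection erases normal displacements, which also underlies Burdzy's formula [2] for the derivative of the reflected flow in smooth domains.

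Section 2 gives the setting, Section 3 the results, and Section 4 the proofs. The Appendix states the known results that we use.

## 2. Formulation of the problem, notations and assumptions

Fix $d\ge2$, $T>0$ and $0<\rho<R$. Let $\mathbb B(y,s)$ be the closed ball, and let $\mathcal K$ be the class of compact convex sets $D$ with
$$\mathbb B(0,\rho)\subset D\subset\mathbb B(0,R).$$
We write $d_H$ for the Hausdorff distance, $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$, and
$$Z_t^*=\sup_{s\le t}|Z_s|,\qquad\lambda(r)=\log(e+1/r).$$

### 2.1 The Skorokhod problem

For $D\in\mathcal K$, let $S$ be the surface measure, $\Pi_D$ the metric projection, and $\mathsf d(y)=\operatorname{dist}(y,\partial D)$. The inward unit normals at $z\in\partial D$ form the set
$$\mathcal N(z)=\{\nu:\ |\nu|=1,\ \langle\nu,y-z\rangle\ge0\text{ for all }y\in D\}.$$
For $S$-almost every $z$, this set has a single element $\nu(z)$.

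Let $w$ be a continuous path starting in $D$, called the driver. There is a unique continuous $D$-valued path $\Gamma_D(w)=w+k$ such that $k$ starts at zero, has finite variation $\ell$, and increases only on $\partial D$, along inward normals [20]. If $w$ starts outside $D$, we let the solution begin with a jump to the projection, and we count this jump in $k$ and $\ell$.

Two solutions in the same body satisfy $\langle \Gamma_D(w')-\Gamma_D(w),dk'-dk\rangle\le0$. We use four elementary facts.

**(S1)** If two drivers have the same increments, the distance between the solutions does not increase.

**(S2)** If $|w'-w|\le\varepsilon$, then $|k'_t-k_t|^2\le2\varepsilon(\ell_t+\ell'_t)$. This follows from $|k'_t-k_t|^2\le2\int_{[0,t]}\langle k'-k,dk'-dk\rangle$.

**(S3)** Put $\kappa=2R/\rho$. If a solution stays in $\mathbb B(y,\rho/2)$ during an interval, with $y\in D$, its increments there satisfy $\Delta\ell\le\kappa|\Delta k|$. Indeed $\langle\nu,-z\rangle\ge\rho$ for $\nu\in\mathcal N(z)$, so every normal involved satisfies $\langle\nu,-y\rangle\ge\rho/2$.

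**(S4)** Let $w,w'$ be continuous and adapted, with $w_0=w_0'\in D$. Suppose that $H=w'-w$ is a semimartingale with finite variation part $H^{\rm fv}$. Then, for $p\ge2$,
$$\|(\Gamma_D(w')-\Gamma_D(w))_t^*\|_p\le C_p\|H\|_{p,t},\qquad\|H\|_{p,t}:=\big\|\langle H\rangle_t^{1/2}+\operatorname{Var}_{[0,t]}H^{\rm fv}\big\|_p .$$
Here $\langle H\rangle$ is the trace of the bracket. Indeed the difference $Z$ of the solutions satisfies $|Z_t|^2\le2\int_0^t\langle Z,dH\rangle+\langle H\rangle_t$, and one applies the Burkholder–Davis–Gundy and Young inequalities.

### 2.2 Relaxed controls

**Definition 2.1.** Let $x\in D$. A *relaxed control in $D$* is a tuple $(\Omega,\mathcal F,\mathbb F,\mathbb P,B,q,X,K)$ such that:

1. $\mathbb F$ satisfies the usual conditions and $B$ is an $\mathbb F$-Brownian motion;
2. $q$ is a progressively measurable process of probability measures on $A$;
3. $(X,K)$ is continuous, adapted, and solves (1.1) with drift $\int_Ab(s,X_s,\mu_s,a)\,q_s(da)$.

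Its cost is (1.2), with $f$ averaged in the same way. The infimum of the costs is denoted by $V(D)$. Strict controls correspond to Dirac masses.

Fix $\Lambda\ge1$. We consider the following assumptions.

**(A.1)** The functions $b$ and $\sigma$ are Borel, $|b|\le\Lambda$, and $\sigma$ is *scalar*, with $\Lambda^{-1}\le\sigma\le\Lambda$.

**(A.2)** The functions $b$ and $\sigma$ are $\Lambda$-Lipschitz in the state and in the law, for the 2-Wasserstein distance.

**(A.3)** We have $\sigma\equiv1$. The functions $f,c,g$ are Borel and bounded by $\Lambda$. The functions $b,f,c,g$ are $\Lambda$-Lipschitz in the law for the norm $\|m\|_{TV}=\sup_{|h|\le1}\int h\,dm$. The function $c$ is also $\Lambda$-Lipschitz in the state.

**Remark 2.1.** Under (A.1)–(A.2), Picard iteration based on (S4) gives a unique solution $(X^D,K^D)$ for each basis and each pair $(B,q)$. The condition on the law in (A.3) holds, with another constant, for functions that are Lipschitz for the 1-Wasserstein distance.

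Unless stated otherwise, constants $C$ depend only on $d,\rho,R,T,\Lambda$ and the exponent $p$.

## 3. The main results

We first give the upper bound for the states, then the matching lower bound, and finally the estimate for the optimal value.

**Theorem 3.1.** *Assume (A.1)–(A.2). Let $D,D'\in\mathcal K$, $x\in D\cap D'$ and $1\le p<\infty$. The solutions associated with the same pair $(B,q)$ satisfy*
$$\|(X^D-X^{D'})^*_T\|_p+\|(K^D-K^{D'})^*_T\|_p\le C\,d_H(D,D')^{3/4}.$$

**Theorem 3.2.** *Let $b=0$, $\sigma=1$ and $\rho<1<R$, and let $D'$ be the unit ball. For every polytope $D\in\mathcal K$ with at most $N$ facets, and every $x\in D\cap D'$,*
$$\|(X^D-X^{D'})^*_T\|_4\ge C^{-1}N^{-\frac{3}{2(d-1)}}.$$
*Moreover, there are polytopes $D_N\supset D'$ converging to $D'$ such that*
$$\mathbb E\,(X^{D_N}-X^{D'})^*_T\ge C^{-1}d_H(D_N,D')^{3/4}.$$
*Hence the exponent in Theorem 3.1 is optimal for every $d\ge2$ and every $p$.*

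**Corollary 3.1.** *Assume (A.1)–(A.2). For $D\in\mathcal K$ and large $N$, there is a polytope $D_N\supset D$ with at most $N$ facets such that, for every $x\in D$ and every control,*
$$\|(X^{D_N}-X^D)_T^*\|_p\le CN^{-\frac3{2(d-1)}}.$$
*For Brownian motion in the unit ball and $p=4$, no choice of polytopes in $\mathcal K$ gives a better order.*

The next example shows that the noise is needed.

**Example 3.1.** Take $d=2$, $\sigma=0$, $b=(0,-1)$, $x=0$, $T=2$, $f=c=0$ and $g(y)=y_1$. Let $D'$ be the unit disc. For small $\varepsilon$, obtain $D$ by cutting $D'$ along the chord joining the points $(\sin\phi,-\cos\phi)$ with $\phi=-\varepsilon$ and $\phi=2\varepsilon$. Then $d_H(D,D')=1-\cos(3\varepsilon/2)$.

In $D'$ the first coordinate stays at zero. In $D$ the path reaches the chord before time $1$, and then slides with horizontal velocity $-\frac12\sin\varepsilon$. Both the states and the values differ by an amount of order $d_H(D,D')^{1/2}$.

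With noise, the optimal value is more stable than the states.

**Theorem 3.3.** *Assume (A.1) and (A.3). Let $D,D'\in\mathcal K$, $x\in D\cap D'$ and $\delta=d_H(D,D')>0$. Then*
$$|V(D)-V(D')|\le C\,\delta\,\lambda(\delta)^3 .$$

Uniform ellipticity is not enough for this conclusion.

**Example 3.2.** Let $0<\varkappa<1$ and $d=2$. There are a constant invertible matrix $\sigma$, a square $D'$ and an interior point $x$ with the following property. Take $b=f=g=0$ and $c=1$, and obtain $D$ by cutting one corner of $D'$ at depth $\delta$. Then
$$V(D')-V(D)\ge C_\varkappa^{-1}\delta^{\varkappa}\qquad\text{for small }\delta.$$
This is verified in Section 4.4.

**Remark 3.1.** We do not know whether Theorem 3.1 holds for all uniformly elliptic matrices $\sigma$, nor whether the logarithms in Theorem 3.3 can be removed.

## 4. Proof of the main results

The convex hull of $D\cup D'$ belongs to $\mathcal K$ and lies within $d_H(D,D')$ of both bodies. For Theorems 3.1 and 3.3 we may therefore assume that $D\subset D'$ and $\delta=d_H(D,D')>0$. We put $\Sigma=D'\setminus D$, and primes refer to $D'$.

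Let $p_t$ and $P_t$ be the kernel and the semigroup of reflected Brownian motion in $D$, as in Lemma A.1. Put
$$\gamma_t(y,z)=t^{-d/2}\exp\big(-|y-z|^2/(Ct)\big).$$
Like the other constants, the one in $\gamma_t$ may increase from line to line.

If a measure satisfies $m(\mathbb B(y,s))\le as^\alpha$ for all $s$, summation over dyadic annuli gives
$$\int\gamma_t(y,z)\,m(dz)\le Ca\,t^{(\alpha-d)/2}.\tag{4.1}$$
The boundary of a convex set has area at most $Cs^{d-1}$ in a ball of radius $s$. Apply this to $D$ and its parallel bodies, and use the coarea formula. For every $y\in\mathbb R^d$ we get
$$\int\gamma_t(y,\cdot)\,dS\le\frac C{\sqrt t},\qquad\int_\Sigma\gamma_t(y,\cdot)\le\frac{C\delta}{\sqrt t},\qquad\int_{D\cap\{\mathsf d\le r\}}\gamma_t(y,\cdot)\le\frac{Cr}{\sqrt t}.\tag{4.2}$$
In particular, Lemmas A.1 and A.2 give $\|L_t\|_p\le C\sqrt t$ for reflected Brownian motion.

We call *isotropic driver* a process
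$$W=x+\int_0^\cdot\beta_s\,ds+\int_0^\cdot\varsigma_s\,dB_s$$
with progressive coefficients, $|\beta|\le\Lambda$, and scalar $\varsigma\in[\Lambda^{-1},\Lambda]$. We set $\beta=0$ and $\varsigma=1$ after time $T$.

Girsanov's theorem removes the drift under a measure $\mathbb Q$ with $\mathbb E^{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le C$. In the clock $\int_0^t\varsigma_s^2ds$, the process $W$ is then a Brownian motion, and the horizon is at most $\Lambda^2T$. The map $\Gamma_D$ commutes with this change of time. Moment bounds under $\mathbb Q$ pass to $\mathbb P$ by the Cauchy–Schwarz inequality.

We need three auxiliary results. For $z\in\partial D$, let
$$\theta(z,r)=\operatorname{diam}\bigcup\{\mathcal N(z'):z'\in\partial D\cap\mathbb B(z,r)\}.$$

**Lemma 4.1.** *(i) For all $y\in\mathbb R^d$ and $r,s>0$,*
$$\int_{\mathbb B(y,s)}\theta(z,r)\,S(dz)\le Crs^{d-2}.$$

*(ii) There are a continuous map $\pi:D'\to D$ and a Borel field $\psi:\partial D'\to\mathbb R^d$ such that $|\pi(y)-y|\le C\delta$, $\pi(\partial D')=\partial D$ and $|\psi|\le C$. For $S'$-almost every $z$, the vector $\nu'(z)-\psi(z)$ is a positive multiple of $\nu(\pi(z))$. For all $y,s$ and all Lipschitz $v:D'\to\mathbb R$,*
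$$\int_{\mathbb B(y,s)}|\psi|^2dS'\le C\delta s^{d-2},\qquad\Big|\int v\,\psi\,dS'\Big|\le C\int_\Sigma|\nabla v|.\tag{4.3}$$

*Proof.* It suffices to consider balls that meet the boundary and have radius $s\le2R$.

Let $j$ be the gauge of $D$. It is convex and 1-homogeneous, and $D=\{j\le1\}$. Away from the origin its subgradients have norm in $[1/R,1/\rho]$. On $\partial D$ they point along the outward normals. The distribution $\Delta j$ is a positive measure that dominates $|D^2j|$. Testing it against a cutoff function gives
$$\Delta j(\mathbb B(y,s))\le Cs^{d-1}.\tag{4.4}$$

(i) Since $\theta\le2$, we may assume that $r\le\min(s,\rho/16)$. Two applications of the Poincaré inequality give an affine function $l$ such that the mean of $|j-l|$ on $\mathbb B(z,4r)$ is at most $Cr^{2-d}\Delta j(\mathbb B(z,4r))$. Lemma A.3(a), applied to $j-l$, yields
$$\theta(z,r)\le Cr^{1-d}\Delta j(\mathbb B(z,4r)).$$
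By Fubini's theorem, the integral in (i) is at most $C\Delta j(E)$, where
$$E=\mathbb B(y,5s)\cap\{|j-1|\le4r/\rho\}.$$
There are at least $s/(Cr)$ pairwise disjoint dilates $aE$, with $1\le a\le2$, inside $\mathbb B(y,Cs)$. Homogeneity gives $\Delta j(aE)=a^{d-1}\Delta j(E)$. Hence (4.4) implies $\Delta j(E)\le Crs^{d-2}$.

(ii) Since $D\subset D'\subset(1+\delta/\rho)D$, we have $j'\le j\le(1+\delta/\rho)j'$. Set $\pi(0)=0$ and
$$\pi(y)=\frac{j'(y)}{j(y)}\,y,\qquad\psi=\frac{(j'/j)^d\,\nabla j-\nabla j'}{|\nabla j'|},$$
with $\psi=0$ where a gradient does not exist. Only (4.3) needs proof.

Put $\phi=j-j'$, so that $|\psi|\le C(\delta+|\nabla\phi|)$. Let $\zeta$ be a cutoff at scale $s$, equal to one on $\mathbb B(y,Cs)$. On its support $|\phi|\le C\delta$. By (4.4) for $j$ and $j'$,
$$\int\zeta|\nabla\phi|^2=-\int\phi\,\langle\nabla\zeta,\nabla\phi\rangle-\int\zeta\phi\,d(\Delta j-\Delta j')\le C\delta s^{d-1}.$$
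The field $\nabla\phi$ is constant along rays. Thus $\int_{\mathbb B(y,s)}|\nabla\phi|^2dS'$ is at most $C/s$ times the left side. This proves the first bound.

In the parametrization $z=\omega/j(\omega)$ by the unit sphere, $\nu\,dS=-j^{-d}\nabla j\,d\omega$. Therefore, by the divergence theorem,
$$
\begin{aligned}
\int v\psi\,dS'&=\int v\,\nu'\,dS'-\int(v\circ\pi^{-1})\,\nu\,dS\\
&=-\int_\Sigma\nabla v+\int(v-v\circ\pi^{-1})\,\nu\,dS .
\end{aligned}
$$
Integration along rays bounds the last term by $C\int_\Sigma|\nabla v|$. ∎

**Lemma 4.2.** *Let $W$ be an isotropic driver starting in $D$. Let $e$ be any continuous process with $e_T^*\le\varepsilon$, where $\varepsilon>0$ is a constant. Then*
$$\|(\Gamma_D(W+e)-\Gamma_D(W))_T^*\|_p\le C\varepsilon\lambda(\varepsilon)^2.$$

*Proof.* By the reduction above, we may assume that $W=x+B$. Write $X=\Gamma_D(W)=W+K$ and $\eta=200\kappa^3\varepsilon$. The claim is trivial unless $\eta\le\rho/4$.

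For $s\le T$, let $(X^s,K^s,L^s)$ be the solution on $[s,T]$ with driver $X_s+W_t-W_s+e_t$. Then $X^0=\Gamma_D(W+e)$, and
$$X^s_t-X_t=e_t+Y^s_t,\qquad Y_t^s:=K^s_t-(K_t-K_s).\tag{4.5}$$

**Step 1: a local bound.** Suppose that $X([s,t])$ has diameter at most $\rho/4$ and that $L_t-L_s\le2\eta$. We claim that, on $[s,t]$,
$$|Y^s|\le\frac{\eta}{4\kappa},\qquad|X^s-X|<\eta,\qquad L^s\le3\kappa\eta.\tag{4.6}$$
As long as $|X^s-X|\le\rho/4$, (S3) gives $L^s\le\kappa(|Y^s|+2\eta)$. Then (S2) gives
$$|Y^s|^2\le2\kappa\varepsilon|Y^s|+8\kappa\varepsilon\eta .$$
Hence $|Y^s|\le42\kappa^2\varepsilon$, which implies (4.6). Since $|X^s_s-X_s|\le\varepsilon$, continuity extends these bounds to all of $[s,t]$.

**Step 2: telescoping.** Let $\tau(v)=\inf\{t:L_t>v\}$, so that $X_{\tau(v)}\in\partial D$. Define
$$r(v)=\eta+\sup_{\tau(v)\le t\le\tau(v+2\eta)}|X_t-X_{\tau(v)}|,\qquad\vartheta(v)=\mathbf 1_{\{\tau(v)\le T\}}\,\theta(X_{\tau(v)},r(v)).$$
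Partition $[0,T]$ into $m$ intervals on each of which the range of $X$ has diameter at most $\rho/4$. By Lemma A.1 and Kolmogorov's criterion, the $1/4$-Hölder norm of $X$ has bounded moments of every order. We can thus arrange that $\|m\|_p\le C$.

Fix $a\in(0,\eta)$. Add to the partition all the times $\tau(a+n\eta)\le T$, $n\ge0$, and call the resulting points $0=t_0<t_1<\cdots$. Put $Z^i=X^{t_i}-X^{t_{i+1}}$. For $t\in[t_I,t_{I+1}]$,
$$X^0_t-X_t=\sum_{i<I}Z^i_t+(X^{t_I}_t-X_t).\tag{4.7}$$
By (4.6) and (S1), each term has norm at most $2\eta$.

Call $i$ *good* if $t_i,t_{i+1},t_{i+2}$ exist and none belongs to the original partition. At most $3(m+1)$ indices are not good. Let $i$ be good, with $t_i=\tau(v)$ and $v=a+n\eta$, and fix $\nu_0\in\mathcal N(X_{t_i})$.

Between $t_i$ and $t_{i+2}$, the paths $X$, $X^{t_i}$ and $X^{t_{i+1}}$ stay in $\mathbb B(X_{t_i},r(v))$. All the normals they meet are therefore within $\vartheta(v)$ of $\nu_0$. On $[t_{i+1},t_{i+2}]$, (4.5) gives
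$$Z^i=K^{t_i}-K^{t_{i+1}}-(K_{t_{i+1}}-K_{t_i}).$$
By (4.6), the component of $Z^i$ orthogonal to $\nu_0$ is at most $7\kappa\eta\vartheta(v)$ on this interval.

The increment of $K$ on the same interval has norm at least $\eta/\kappa$, by (S3). By (4.6), neither $K^{t_i}$ nor $K^{t_{i+1}}$ is constant there. Hence both perturbed paths touch $\partial D$.

- When $X^{t_i}$ touches it, with normal $\nu$, we have $\langle\nu,Z^i\rangle\le0$. Thus $\langle\nu_0,Z^i\rangle\le2\eta\vartheta(v)$.
- When $X^{t_{i+1}}$ touches it, we get in the same way $\langle\nu_0,Z^i\rangle\ge-2\eta\vartheta(v)$.

By continuity, $|\langle\nu_0,Z^i\rangle|\le2\eta\vartheta(v)$ at some time of the interval. Then (S1) gives $|Z^i_t|\le9\kappa\eta\vartheta(v)$ for all $t\ge t_{i+2}$.

Insert this bound in (4.7) and average over $a$. We obtain
$$(X^0-X)_T^*\le C\eta m+C\int_0^\infty\vartheta(v)\,dv.\tag{4.8}$$

**Step 3: moments.** Let $\tilde B=B_{\tau(v)+\cdot}-B_{\tau(v)}$, and choose $\nu_0\in\mathcal N(X_{\tau(v)})$ measurably. Until $L$ has increased by $2\eta$, convexity forces $\langle\nu_0,\tilde B\rangle\ge-2\eta$. Let $\zeta$ be the hitting time of $-3\eta$ by this scalar Brownian motion. Then $r(v)\le3\eta+\tilde B^*_\zeta$.

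Since $\mathbb P(\zeta>t)\le C\eta/\sqrt t$, Doob's inequality gives
$$\mathbb P(\tilde B_\zeta^*>r\mid\mathcal F_{\tau(v)})\le\mathbb P(\zeta>r^2)+d\,r^{-2}\,\mathbb E(\zeta\wedge r^2)\le C\eta/r .$$
Consequently,
$$\mathbb E[\vartheta(v)\mid\mathcal F_{\tau(v)}]\le C\,\mathbf 1_{\{\tau(v)\le T\}}\sum_{n\ge1}2^{-n}\theta(X_{\tau(v)},2^n\eta).$$
By Lemma A.1, Lemma 4.1(i) and (4.1)–(4.2),
$$\sup_y\mathbb E_y\int_0^T\theta(X_t,r)\,dL_t\le C\int_0^T\min\Big(\frac1{\sqrt t},\frac rt\Big)dt\le C\min(1,r\lambda(r)).$$
A change of variables and the strong Markov property now give, for every $v\ge0$,
$$\mathbb E\Big[\int_v^\infty\vartheta\ \Big|\ \mathcal F_{\tau(v)}\Big]\le C\sum_{n\ge1}\min(2^{-n},\eta\lambda(\eta))\le C\eta\lambda(\eta)^2.$$
The process $v\mapsto\int_0^{(v-2\eta)^+}\vartheta$ is adapted to $(\mathcal F_{\tau(v)})_v$, and $\vartheta\le2$. Lemma A.2 therefore yields $\|\int_0^\infty\vartheta\|_p\le C\eta\lambda(\eta)^2$. We conclude by (4.8). ∎

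We next record two identities. Let $X$ be reflected Brownian motion in any body of $\mathcal K$. For a bounded Borel vector-valued function $\psi$ on its boundary, put
$$\Psi_t=\int_0^t\psi(X_s)\,dL_s,\qquad G_t(y)=\int p_t(y,z)\psi(z)\,S(dz).$$
We have $|\Psi_t|^2=2\int_0^t\langle\Psi_t-\Psi_s,d\Psi_s\rangle$. Lemma A.1 and the Markov property give
$$\mathbb E_y\Psi_t=\frac12\int_0^tG_r(y)\,dr,\qquad\mathbb E_y|\Psi_t|^2=\frac12\iint_{s,r>0,\ s+r\le t}F(s,r)\,ds\,dr,\tag{4.9}$$
where
$$F(s,r)=\int p_s(y,z)\langle G_r(z),\psi(z)\rangle\,S(dz).$$

The following lemma converts a change of domain into a change of driver.

**Lemma 4.3.** *Let $W'$ be an isotropic driver starting in $D'$, and let $X'=\Gamma_{D'}(W')$. Then*
$$\pi(X')=\Gamma_D(W'+e+M).$$
*Here $e$ is continuous and adapted, with $e_0=\pi(x)-x$ and $e_T^*\le C\delta\lambda(\delta)$. The process $M$ is a continuous semimartingale with $M_0=0$ and $\|M\|_{p,T}\le C\delta^{3/4}$.*

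*Proof.* First let $W'$ be a Brownian motion. We use (4.9) in $D'$, with the field $\psi$ of Lemma 4.1. By Lemma A.1, $dL'$ does not charge the times at which $X'$ lies in a given $S'$-null set. Hence
$$\pi(X')=W'+(\pi(X')-X')+\Psi+\int_0^\cdot(\nu'-\psi)(X'_s)\,dL'_s .\tag{4.10}$$
By Lemma 4.1(ii), the last integral is a reflection term for $\pi(X')$ in $D$. It remains to decompose $\Psi$.

**Step 1: the mean.** Apply (4.2), and the second bound of (4.3) with $v=p'_t(y,\cdot)$. Then use $G_t=P'_{t/2}G_{t/2}$. We get
$$|G_t|\le C\min(t^{-1/2},\delta t^{-1}),\qquad|\nabla G_t|\le C\delta t^{-3/2}.\tag{4.11}$$
Thus $\chi(t,y):=\mathbb E_y\Psi_t$ is continuous, and $|\chi|\le C\delta\lambda(\delta)$.

**Step 2: the second moment.** By (4.1) and the first bound of (4.3),
$$\int\gamma_s(y,\cdot)|\psi|^2dS'\le C\delta/s.\tag{4.12}$$

Suppose first that $r\le s$. Apply the second bound of (4.3) to each component of $p_s'(y,\cdot)G_r$. With (4.2) and (4.11), this gives
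$$|F(s,r)|\le C\delta^2s^{-1/2}r^{-3/2}.$$
We also have
$$|F(s,r)|\le C\iint\gamma_s(y,z)\gamma_r(z,z')\big(|\psi(z)|^2+|\psi(z')|^2\big)S'(dz)S'(dz')\le C\delta s^{-1}r^{-1/2}.$$
For the term in $|\psi(z')|^2$, we replaced $\gamma_s(y,z)$ by $\gamma_s(y,z')$. Since $r\le s$, this only enlarges the constants in the two Gaussians. We then used (4.2) and (4.12).

Use the latter bound for $r\le\delta\sqrt s$ and the former for larger $r$. This yields
$$\int_0^s|F(s,r)|\,dr\le C\delta^{3/2}s^{-3/4}.$$

Now suppose that $r>s$. By Cauchy–Schwarz, (4.2) and (4.12),
$$\int\gamma_s(y,\cdot)|\psi|\,dS'\le C\delta^{1/2}s^{-3/4}.$$
With (4.11), this gives $|F(s,r)|\le C\delta^{3/2}s^{-3/4}r^{-1}$. Altogether,
$$\sup_{y\in D',\,t\le T}\mathbb E_y|\Psi_t|^2\le C\delta^{3/2}\int_0^Ts^{-3/4}\big(1+\log(T/s)\big)\,ds\le C\delta^{3/2}.$$

**Step 3: the decomposition.** The process
$$M_t=\mathbb E[\Psi_T\mid\mathcal F_t]-\mathbb E\Psi_T=\Psi_t+\chi(T-t,X'_t)-\chi(T,x)$$
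is a continuous martingale starting at zero. By Step 2,
$$\mathbb E[\langle M\rangle_T-\langle M\rangle_t\mid\mathcal F_t]\le\mathbb E[|\Psi_T-\Psi_t|^2\mid\mathcal F_t]\le C\delta^{3/2}.$$
Lemma A.2 gives $\|\langle M\rangle_T^{1/2}\|_p\le C\delta^{3/4}$. In view of (4.10) and Step 1, we can take
$$e_t=\pi(X'_t)-X'_t+\chi(T,x)-\chi(T-t,X_t').$$

For a general isotropic driver, perform this construction under $\mathbb Q$ in the new clock, with horizon $\Lambda^2T$. Then return to the original time. The process $M$ remains a $\mathbb Q$-martingale. Under $\mathbb P$ it acquires a Girsanov drift, whose variation is at most $C\langle M\rangle_T^{1/2}$ by the Kunita–Watanabe inequality. The bounds follow. ∎

### 4.1 Proof of Theorem 3.1

We may assume that $p\ge2$. Write the two states as $X=\Gamma_D(W)$ and $X'=\Gamma_{D'}(W')$. By (A.1), both drivers are isotropic.

Take $e$ and $M$ from Lemma 4.3, and put $Y=\Gamma_D(W+e)$. Lemma 4.2 gives
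$$\|(Y-X)_T^*\|_p\le C\delta\lambda(\delta)^3\le C\delta^{3/4}.$$
The drivers of $\pi(X')$ and $Y$ both start at $\pi(x)$, and they differ by the semimartingale $W'-W+M$. By (S4),
$$\|(\pi(X')-Y)^*_t\|_p\le C\|W'-W\|_{p,t}+C\delta^{3/4}.$$
The 2-Wasserstein distance between $\mu_s$ and $\mu_s'$ is at most $\|X_s-X_s'\|_p$. Hence (A.2) gives
$$\|W'-W\|_{p,t}^p\le C\int_0^t\mathbb E|X_s-X_s'|^p\,ds.$$
Since $|\pi(X')-X'|\le C\delta$, we obtain
$$\|(X-X')^*_t\|_p^p\le C\delta^{3p/4}+C\int_0^t\|(X-X')_s^*\|_p^p\,ds.$$
Gronwall's lemma proves the estimate for the states. The estimate for the reflection terms follows from $K-K'=X-X'-(W-W')$. ∎

### 4.2 Proof of Theorem 3.2 and Corollary 3.1

Here $D'$ is the unit ball, and the polytope $D$ need not be contained in it. Put
$$h=N^{-1/(d-1)},\qquad Z=X-X'=K-K'.$$
We apply (4.9) in $D$, with the exterior product $\psi(z)=z\wedge\nu(z)$. Thus $\Psi_t=\int_0^tX\wedge dK$.

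**Step 1: $Z$ controls $\Psi$.** In the ball, $X'\wedge dK'=0$. Therefore $d\Psi=Z\wedge dK+X'\wedge dZ$. Integration by parts gives
$$\Psi_t=X_t'\wedge Z_t+\int_0^tZ\wedge(dB+dK+dK').$$
Since $\|L_T+L_T'\|_4\le C$, it follows that
$$\|\Psi_T^*\|_2\le C\|Z_T^*\|_4.\tag{4.13}$$

**Step 2: the size of $\psi$.** On a facet $E$ we have $|\psi(z)|=|z-z_E|$, where $z_E$ is the projection of the origin on the hyperplane of $E$. Among sets of given area in this hyperplane, the ball centred at $z_E$ minimizes the integral of this function. By Jensen's inequality,
$$\int|\psi|\,dS\ge C^{-1}\sum_ES(E)^{d/(d-1)}\ge C^{-1}h .$$

**Step 3: the size of $G_r$.** Let $r\le\min(T,1/4)$, $z\in\partial D$ and $1-\sqrt r\le a\le1$. The radial parametrization of $\partial D$ is uniformly bi-Lipschitz, so $S(\mathbb B(z,\sqrt r))\ge C^{-1}r^{(d-1)/2}$. The two Gaussian bounds of Lemma A.1 then give
$$|G_r(az)|\ge\frac{|\psi(z)|}{C\sqrt r}-C\int\gamma_r(z,z')\,|\psi(z')-\psi(z)|\,S(dz').$$
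Moreover,
$$|\psi(z')-\psi(z)|\le|z-z'|+R\,\theta(z,|z-z'|),$$
and $\int\theta(z,s)\,S(dz)\le Cs$ by Lemma 4.1(i). Splitting $|z-z'|$ into dyadic multiples of $\sqrt r$, we find that the error term has integral at most $C$ with respect to $S(dz)$. Hence
$$\int|G_r(az)|\,S(dz)\ge\frac h{C\sqrt r}-C.$$
Choose a small constant $c_0>0$ so that the first term dominates for $r\le c_0h^2$. Cauchy–Schwarz and integration in $a$ give
$$\|G_r\|_{L^2(D)}^2\ge C^{-1}h^2r^{-1/2},\qquad0<r\le c_0h^2 .$$

**Step 4: conclusion.** By symmetry of the kernel, $\int_DF(s,r)\,dy=\|G_{r/2}\|^2_{L^2(D)}$. Since $p_{T/2}\ge C^{-1}$, the Markov property and (4.9) give
$$\mathbb E|\Psi_T-\Psi_{T/2}|^2\ge C^{-1}\int_0^{T/2}\Big(\frac T2-r\Big)\|G_{r/2}\|^2_{L^2(D)}\,dr\ge C^{-1}h^3.$$
With (4.13), this proves the first assertion of the theorem.

Now take the polytopes $D_N$ given by Lemma A.3(b) for the ball. They belong to $\mathcal K$ for large $N$, and $d_H(D_N,D')\le Ch^2$. Theorem 3.1 gives $\|Z_T^*\|_8\le Ch^{3/2}$. The interpolation inequality
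$$\|Z_T^*\|_4\le\|Z_T^*\|_1^{1/7}\|Z_T^*\|_8^{6/7}$$
then yields $\mathbb EZ_T^*\ge C^{-1}h^{3/2}$. This proves the second assertion.

The upper bound in Corollary 3.1 follows from Lemma A.3(b) and Theorem 3.1, with $R$ replaced by $2R$. Its optimality is the first assertion of Theorem 3.2. ∎

### 4.3 Proof of Theorem 3.3

We return to the case $D\subset D'$ and write $\lambda=\lambda(\delta)$. We begin by comparing the two heat kernels.

**Lemma 4.4.** *For $y,z\in D$ and $0<t\le T$,*
$$|p_t(y,z)-p'_t(y,z)|\le C\delta\lambda\,t^{-1/2}\gamma_t(y,z).$$

*Proof.* For $t\le4\delta^2$ this follows from Lemma A.1. Let $t>4\delta^2$. On $D'$, define
$$v_s=p_s(y,\Pi_D(\cdot)),\qquad w_s=p'_{t-s}(\cdot,z).$$
The projection is 1-Lipschitz and moves points of $D'$ by at most $\delta$. Hence $v_s$ satisfies the upper bounds of Lemma A.1 for $s\ge\delta^2$.

The weak forms of the two Neumann equations give
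$$\frac d{ds}\int_Dvw=\int_\Sigma\Big(\tfrac12\langle\nabla v,\nabla w\rangle-v\,\partial_sw\Big),\qquad\frac d{ds}\int_{D'}vw=\int_\Sigma\Big(\tfrac12\langle\nabla v,\nabla w\rangle+w\,\partial_sv\Big).$$
Completing the square and using (4.2), we have
$$\int_\Sigma\gamma_s(y,\cdot)\gamma_{t-s}(\cdot,z)\le C\delta\,\min(s,t-s)^{-1/2}\gamma_t(y,z).$$
Use the first identity on $[\delta^2,t/2]$ and the second on $[t/2,t-\delta^2]$. In each case the derivative has absolute value at most
$$C\delta\,t^{-1/2}\min(s,t-s)^{-1}\gamma_t(y,z).$$
Its integral satisfies the required bound. So does the difference $\int_\Sigma v_{t/2}w_{t/2}$ between the two expressions at time $t/2$.

At the endpoints we have the quantities
$$\int_Dp_{\delta^2}(y,\cdot)\,w_{\delta^2},\qquad\int_{D'}v_{t-\delta^2}\,p'_{\delta^2}(\cdot,z).$$
These are averages against probability densities with Gaussian tails at scale $\delta$, centred at $y$ and $z$. By the derivative bounds of Lemma A.1 and the mean value theorem, they differ from $p_t'(y,z)$ and $p_t(y,z)$ respectively by at most $C\delta t^{-1/2}\gamma_t(y,z)$. ∎

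*Proof of Theorem 3.3.*

**Step 1: transfer of a control.** Take a relaxed control in either one of the two bodies. As in the usual Markovian projection (see [13]), disintegrate its occupation measure to obtain a Borel kernel
$$\bar q(t,y)=\mathbb E[q_t\mid X_t=y].$$
Extend it to all $(t,y)$, and let $\bar b(t,y,\mu)$ and $\bar f(t,y,\mu)$ be the averages of $b$ and $f$ under $\bar q(t,y)$.

In the other body there is a relaxed control with feedback $\bar q$. To construct it, fix a flow of laws $m$, and add the drift $\bar b(t,\cdot,m_t)$ to reflected Brownian motion by Girsanov's theorem. Let $\mathcal T(m)$ be the resulting flow. Pinsker's inequality gives
$$\|\mathcal T(m)_t-\mathcal T(\tilde m)_t\|_{TV}^2\le C\int_0^t\|m_s-\tilde m_s\|_{TV}^2\,ds,$$
so $\mathcal T$ has a fixed point.

We now have a control in $D$ and a control in $D'$, with flows $\mu,\mu'$ and the same $\bar b,\bar f$. It suffices to show that their costs differ by at most $C\delta\lambda^3$.

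**Step 2: a Duhamel formula.** Fix $t\le T$ and bounded Borel functions $h$ and $\varphi$. Set
$$U(s,y)=P_{t-s}h(y)+\frac12\int_s^t\!\!\int p_{r-s}(y,z)\varphi(r,z)\,S(dz)\,dr.$$
Remove the drift of $X$ by Girsanov's theorem. Then $U(s,X_s)+\int_0^s\varphi(r,X_r)\,dL_r$ is a square integrable martingale in the filtration of the driver, and hence a stochastic integral. The function $U$ is smooth in the interior, and $X$ spends no time on $\partial D$. Itô's formula away from $\partial D$ thus identifies the integrand as $\nabla U(s,X_s)$. Returning to $\mathbb P$, we get
$$\mathbb E\Big[h(X_t)+\int_0^t\varphi(s,X_s)\,dL_s\Big]=U(0,x)+\int_0^t\!\!\int\langle\nabla U(s,y),\bar b(s,y,\mu_s)\rangle\,\mu_s(dy)\,ds.\tag{4.14}$$

Taking $\varphi=0$ shows that $\mu_t$ has a density bounded by
$$C\gamma_t(x,\cdot)+C\int_0^t(t-s)^{-1/2}\int\gamma_{t-s}(y,\cdot)\,\mu_s(dy)\,ds.$$
Iterate this inequality, using the convolution identity for a fixed Gaussian kernel on $\mathbb R^d$. The $n$-fold convolution of $Ct^{-1/2}$ is at most $C^nt^{n/2-1}/\sqrt{n!}$. The series therefore converges and the remainder vanishes, so that
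$$\mu_t(dz)\le C\gamma_t(x,z)\,dz.\tag{4.15}$$

The same statements hold in $D'$. Put
$$m_s=\bar b(s,\cdot,\mu_s)\mu_s-\bar b(s,\cdot,\mu'_s)\mu'_s.$$
This vector measure has variation at most $C\|\mu_s-\mu_s'\|_{TV}$ and density at most $C\gamma_s(x,\cdot)$. The two versions of (4.14) differ by at most
$$|U-U'|(0,x)+C\int_0^t\!\!\int_D|\nabla(U-U')|\,d\mu_s\,ds+\int_0^t\!\!\int_{D'}|\nabla U'|\,d|m_s|\,ds.\tag{4.16}$$

**Step 3: the marginals.** Take $\varphi=0$ and $|h|\le1$, and put $r=t-s$. Lemma 4.4 and (4.2) give $|U-U'|\le C\delta\lambda r^{-1/2}$ on $D$. Both gradients are bounded by $Cr^{-1/2}$. The interior gradient estimate for the heat equation then yields
$$|\nabla(U-U')|\le\frac C{\sqrt r}\Big[\min\Big(1,\frac{\delta\lambda}{\mathsf d}\Big)+\min\Big(1,\frac{\delta\lambda}{\sqrt r}\Big)\Big].$$
By (4.15) and (4.2), applied to dyadic layers, the first minimum has $\mu_s$-integral at most $C\delta\lambda^2s^{-1/2}$. The middle term of (4.16) is therefore at most $C\delta\lambda^2$. It follows that
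$$\|\mu_t-\mu_t'\|_{TV}\le\frac{C\delta\lambda^2}{\sqrt t}+C\int_0^t\frac{\|\mu_s-\mu_s'\|_{TV}}{\sqrt{t-s}}\,ds.$$
One iteration and Gronwall's lemma give
$$\|\mu_t-\mu'_t\|_{TV}\le C\delta\lambda^2t^{-1/2}.\tag{4.17}$$
Hence the running and terminal costs differ by at most $C\delta\lambda^2$.

**Step 4: the boundary cost.** By Girsanov's theorem, $\mathbb EL'_t\le C\sqrt t$. Using (4.17) and dyadic time intervals, we can replace $c(t,\cdot,\mu_t')$ by $c(t,\cdot,\mu_t)$ with an error at most
$$C\,\mathbb E\int_0^T\min(1,\delta\lambda^2t^{-1/2})\,dL'_t\le C\delta\lambda^3.$$
Now use (4.16) with $t=T$, $h=0$ and $\varphi(r,z)=c(r,z,\mu_r)$. By taking positive and negative parts, we may assume that $\varphi\ge0$.

For nested convex bodies, the metric projection maps the outer boundary onto the inner one and does not increase area. Put $a=1+\delta/\rho$, so that $D\subset D'\subset aD$. Every Borel $v\ge0$ then satisfies
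$$\int v\,dS\le\int v\circ\Pi_D\,dS',\qquad\int v\,dS'\le a^{d-1}\int v(\Pi_{D'}(az))\,S(dz).$$
Both maps move points by at most $C\delta$. For $r\ge\delta^2$ and $v=p'_r(y,\cdot)\varphi(s+r,\cdot)$, Lemma A.1 and (4.2) thus give
$$\Big|\int v\,dS-\int v\,dS'\Big|\le C\delta/r.$$
Combining this with Lemma 4.4, we get on $[0,T]\times D$
$$|U-U'|\le C\int_0^T\min\Big(\frac1{\sqrt r},\frac{\delta\lambda}r\Big)dr\le C\delta\lambda^2.$$

Extended by zero for $s>T$, the function $U-U'$ solves the backward heat equation in the interior of $D$. Hence $|\nabla(U-U')|\le C\delta\lambda^2/\mathsf d$. We also have
$$|\nabla U|\le C\int_0^Tr^{-1}e^{-\mathsf d^2/(Cr)}dr\le C\lambda(\mathsf d),\qquad|\nabla U'|\le C\lambda(\mathsf d'),$$
and $\mathsf d'\ge\mathsf d$ on $D$.

Split the two space integrals in (4.16) at $\mathsf d=\delta$ and $\mathsf d'=\delta$ respectively. By (4.2) and (4.15), the parts near the boundary are at most $C\delta\lambda s^{-1/2}$. The remaining parts are at most
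$$C\delta\lambda^2\int_{\{\mathsf d>\delta\}}\frac{d\mu_s}{\mathsf d}+C\lambda\|\mu_s-\mu_s'\|_{TV}\le C\delta\lambda^3s^{-1/2}.$$
Integration in $s$ completes the proof. ∎

### 4.4 Verification of Example 3.2

In this subsection constants may depend on $\varkappa$. Put $\xi=\pi/(1+\varkappa)$, $\alpha=1-\varkappa$ and
$$\sigma=\begin{pmatrix}\sin(\xi/2)&\cos(\xi/2)\\ \sin(\xi/2)&-\cos(\xi/2)\end{pmatrix}.$$
Up to a translation, take $D'=[0,1]^2$ and $D=D'\cap\{y_1+y_2\ge\varepsilon\}$, with $\varepsilon=\sqrt2\,\delta$. Each coordinate of $W=x+\sigma B$ is a standard Brownian motion.

Decompose $K$ along the normals of the five edges, and let $\ell$ be the amount of pushing along the normal of the new edge. Write
$$X^i=W^i+k_i^+-k_i^-,$$
where $k_i^+$ increases only when $X^i\le\varepsilon$, and $k_i^-$ only when $X^i=1$. Use the same notation in the square. Then
$$L\le\sum_i(k_i^++k_i^-)-(\sqrt2-1)\ell,\qquad L'=\sum_i(k_i'^++k_i'^-).$$
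The equality follows from Lemma A.4, applied near each vertex.

The difference $X^i-X'^i$ cannot increase while it exceeds $\varepsilon$, nor decrease while it is negative. It therefore stays in $[0,\varepsilon]$. Itô's formula gives
$$\mathbb E(X_T^i)^2=x_i^2+T+2\,\mathbb E\int_0^TX^i\,dk_i^+-2\,\mathbb Ek_i^-(T),$$
and the integral is at most $\varepsilon k_i^+(T)$. We also have $\mathbb EX^i_T=x_i+\mathbb E(k_i^+-k_i^-)(T)$. Comparing these identities with those for the square shows that $\mathbb Ek_i^\pm(T)-\mathbb Ek_i'^\pm(T)=O(\varepsilon)$. Hence
$$V(D')-V(D)\ge(\sqrt2-1)\,\mathbb E\ell_T-C\varepsilon.$$

To bound $\mathbb E\ell_T$ from below, we use the function of Varadhan and Williams [21]. Write
$$\sigma^{-1}y=(r\cos\phi,r\sin\phi),\quad|\phi|\le\xi/2,\qquad\Phi(y)=r^\alpha\cos(\alpha\phi).$$
This function is positive in the quadrant away from the origin, and harmonic for $W$. Since $(2-\alpha)\xi=\pi$, it satisfies $\partial_i\Phi=0$ on $\{y_i=0\}$.

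Let $\tau=T\wedge\inf\{t:|X_t|\ge1/2\}$. Itô's formula gives
$$\mathbb E\Phi(X_\tau)-\Phi(x)\le C\varepsilon^{\alpha-1}\,\mathbb E\ell_T.$$
Before $\tau$ we have $X^1\ge W^1$. Thus $\mathbb P(\tau<T)$, and with it $\mathbb E\Phi(X_\tau)$, is bounded below independently of $x$ and $\varepsilon$. Fixing $x$ close enough to the corner gives $\mathbb E\ell_T\ge C^{-1}\varepsilon^{\varkappa}$, as required. ∎

## Appendix

**Lemma A.1** (Neumann heat kernel [1, 10, 22]). *For $D\in\mathcal K$, the process $\Gamma_D(y+B)$ is strong Markov. Its transition density $p_t$ is the continuous symmetric kernel of the Dirichlet form $\frac12\int_D|\nabla v|^2$ on $H^1$. For $0<t\le T$,*
$$C^{-1}t^{-d/2}e^{-C|y-z|^2/t}\le p_t(y,z),\qquad p_t+\sqrt t\,|\nabla p_t|+t\,|\partial_tp_t|\le C\gamma_t,$$
*with constants that are uniform over $\mathcal K$. For Borel $\varphi\ge0$ and $y\in D$,*
$$\mathbb E_y\int_0^T\varphi(t,X_t)\,dL_t=\frac12\int_0^T\!\!\int p_t(y,z)\varphi(t,z)\,S(dz)\,dt.$$

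The identification of the process and the last formula come from [1], together with uniqueness in the Skorokhod problem. The bounds on $p_t$ and $\partial_tp_t$ follow from volume doubling and the Poincaré inequality [10], which hold on convex sets with dimensional constants. The gradient bound follows by applying the inequality $|\nabla P_th|^2\le t^{-1}P_t(h^2)$ for convex domains [22] to $h=p_t(\cdot,z)$.

**Lemma A.2** (Energy inequality [5, Chapter VI]). *Let $I$ be continuous, adapted and increasing, with $I_0=0$. If $\mathbb E[I_\infty-I_t\mid\mathcal F_t]\le a$ for all $t$, then $\mathbb EI_\infty^n\le n!\,a^n$ for every integer $n\ge1$.*

**Lemma A.3.** *(a) [9, Section 6.3] If $v$ is convex on $\mathbb R^d$, its Lipschitz constant on $\mathbb B(z,r)$ is at most $C_d\,r^{-d-1}\int_{\mathbb B(z,2r)}|v|$.*

*(b) [6] For large $N$, every $D\in\mathcal K$ is contained in a polytope $D_N$ with at most $N$ facets such that $d_H(D,D_N)\le CN^{-2/(d-1)}$.*

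**Lemma A.4** ([16]). *For a Brownian motion with nondegenerate covariance, normally reflected in a quadrant, the two pushing processes almost surely do not charge the set of times spent at the vertex.*
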